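# Gradient Flow for Deep Matrix Sensing: When Does the Effective Rank Increase?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chou, Gieshoff, Maly and Rauhut showed that the effective rank of a deep matrix factorization, trained on a fully observed matrix, first drops and then climbs through a sequence of plateaus. They conjectured that this monotone growth persists when the dynamics cannot be solved, in particular in matrix sensing. We show that for gradient flow the answer depends on the restricted isometry constant $\delta$ and the rank $R$ of the ground truth.

If $\delta$ is inverse polynomial in $R$, the plateaus increase up to any prescribed error, at every depth and for arbitrarily small initialization. No commutativity, spectral gap, condition number bound or genericity is needed. If $\delta\lesssim1/\sqrt{RT}$, where $T$ is the length of the initial phase, the same holds between the plateaus, and we obtain an explicit formula for the effective rank. For $\delta\gtrsim1/\sqrt R$ the conjecture is false: the effective rank can collapse from order $R$ to order $\sqrt R/\delta$. For two layers this locates the threshold up to a factor $\sqrt{\log n}$, where $n$ is the dimension.

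## 1 Introduction

Neural networks trained from small weights tend to fit simple structure before complicated structure. This ordering is one of the main explanations offered for the success of early stopping. For deep linear networks, Chou, Gieshoff, Maly and Rauhut [7] made it precise in terms of the *effective rank*
$$r(W)=\|W\|_*/\|W\|.$$
For a fully observed symmetric ground truth they solved the dynamics one eigenvalue at a time and located the plateaus of $r$. They conjectured that, after a short initial phase, $r$ is increasing in much greater generality. They also left open the extension of their analysis to non-symmetric ground truths and to matrix sensing.

In matrix sensing the singular vectors move and all singular values interact. If the ground truth has close singular values, even a small interaction can change which directions are learned. In this article we control the spectrum without following individual singular vectors.

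We consider a ground truth $\widehat W\in\mathbb R^{n\times n}$, measurements $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, and the gradient flow
$$\dot W_j=-\nabla_{W_j}\mathcal L(W_N\cdots W_1),\qquad \mathcal L(W)=\tfrac12\|\mathcal A(W-\widehat W)\|_2^2,\tag{1}$$
with $N\ge2$ square factors. We write $W(t)$ for the product. After rescaling, the singular values of $\widehat W$ are $1=\lambda_1\ge\dots\ge\lambda_n$. We treat three settings.

- **(S)** *Symmetric data.* The $A_i$ are symmetric, $\widehat W\succeq0$, and $W_j(0)=\alpha I$.
- **(P)** *Perturbed identity.* The $A_i$ and $\widehat W$ are arbitrary, $W_1(0)=0$, and $W_j(0)=\alpha I$ for $j\ge2$. This is the extreme case of the perturbed initialization in [7].
- **(G)** *General.* The $A_i$ and $\widehat W$ are arbitrary, $\|W_j(0)\|\le\alpha$, and each $W_{j+1}(0)^\top W_{j+1}(0)-W_j(0)W_j(0)^\top$ is a multiple of $I$.

Setting (G) contains (P), all initializations $W_j(0)=\alpha_jI$, scaled orthogonal initializations and balanced initializations.

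The map $\mathcal A$ has the *restricted isometry property* (RIP) of order $k$ with constant $\delta$ if
$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2$$
for all $X$ of rank at most $k$. In (S), only symmetric $X$ are considered. Normalized Gaussian measurements have this property with high probability once $m\ge C\delta^{-2}kn$ [6].

Time is measured in units of the length $T$ of the initial phase, defined in (7). In (S),
$$T=\ln(1/\alpha)\quad(N=2),\qquad T=\frac{\alpha^{2-N}-1}{N-2}\quad(N\ge3).$$
It has the same order in (P), and at least this order in (G). We call $\alpha$ *$c$-small* if $n\alpha^N\le c$ when $N\ge3$, and if $\alpha\le(2n)^{-1/c}$ when $N=2$.

### 1.1 Contribution and Outline

| | Depth | Measurements | Dependence on the spectrum | Describes |
|---|---|---|---|---|
| [7], [19] | any | full observation | gaps | plateaus |
| [13], [18] | 2 | RIP | rank, condition number | final error |
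| [12] | 2 | RIP | rank, gaps | plateaus |
| **This work** | any | RIP | (effective) rank only | evolution of $r(W)$ |

*Table 1: Comparison with the closest literature.*

We prove three results.

**I. Monotonicity and explicit dynamics.** The first theorem carries the description of [7] over to matrix sensing. The ground truth may have full rank.

**Theorem 1.1.** *Let $N\ge2$, $\varepsilon\in(0,1)$ and $\tau\ge2$. There is $c=c(N,\varepsilon,\tau)>0$ with the following property. Consider (S) or (P), let $R=r(\widehat W)$, and let $\alpha$ be $c$-small. Suppose that $\mathcal A$ has the RIP of order $R/c$ with constant*
$$\delta\le c/\sqrt{RT}.$$
*Then, for all $(1+\varepsilon)T\le s\le t\le\tau T$,*
$$r(W(t))\ge(1-\varepsilon)\,r(W(s)),\tag{2}$$
*and*
$$(1-\varepsilon)\sum_{i:\ \lambda_it\ge(1+\varepsilon)T}\lambda_i\ \le\ r(W(t))\ \le\ (1+\varepsilon)\sum_{i:\ \lambda_it>(1-\varepsilon)T}\lambda_i.\tag{3}$$

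For $N=2$ one can take $T=O(\log n)$, so $O(R^2n\log n)$ Gaussian measurements suffice for all ground truths simultaneously.

**II. Vanishing initialization at every depth.** For $N\ge3$, the time $T$ is a power of $1/\alpha$, and the condition above becomes restrictive. The second theorem removes all dependence of $\delta$ on $\alpha$ and $n$.

**Theorem 1.2.** *For every $N\ge2$ there is $C$ with the following property. Let $\varepsilon\in(0,\frac12]$, $\operatorname{rank}\widehat W\le R$ and $B=(R/\varepsilon)^C$. Suppose that $\mathcal A$ has the RIP of order $B$ with constant $1/B$. Consider (S) or (G) with $\alpha\le\alpha_0(N,n,R,\varepsilon)$. Then one can delete from $[0,T/\varepsilon]$ a set of measure at most $B$ such that all remaining times $s\le t$ satisfy*
$$\sum_{i\le j}\sigma_i(W(t))\ge\sum_{i\le j}\sigma_i(W(s))-\varepsilon\qquad\text{for all } j\le n.\tag{4}$$
*In (S) and (P), if in addition $s\ge(1+\varepsilon)T$, then*
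$$r(W(t))\ge r(W(s))-\varepsilon .$$

The deleted set consists of the transitions between plateaus. Its measure stays bounded as $\alpha\to0$, while $T\to\infty$. Thus $n\cdot\mathrm{poly}(R/\varepsilon)$ Gaussian measurements give increasing plateaus, up to $\varepsilon$, at every depth.

**III. Collapse above the threshold.** A small constant $\delta$ is not enough.

**Theorem 1.3.** *Let $\delta\in(0,\frac12]$, and let $q\ge2000/\delta^2$ and $n\ge3q+2$ be integers. There is a problem of type (S) such that $\mathcal A$ has the RIP of every order with constant $\delta$, the ground truth has rank $3q+1$ and nonzero eigenvalues in $[\frac18,1]$, and the following holds. For every $N\ge2$ and every $c(N)$-small $\alpha$,*
$$r(W(\tfrac32T))\le1.01,\qquad r(W(3T))\ge\frac q3,\qquad r(W(7T))\le\frac{23\sqrt q}{\delta}.$$

**Remark 1.4.** In this example the leading eigenvalue is learned first, so the collapse occurs after the initial phase. It violates (2) once $\delta\sqrt R$ exceeds a constant. For $N=2$, Theorems 1.1 and 1.3 therefore match up to a factor $\sqrt{\log n}$. For $N\ge3$, Theorems 1.2 and 1.3 show that an inverse power of $R$ is sufficient and necessary, but the exponents do not match.

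Section 2 analyzes the dynamics. Section 3 proves the three theorems, and Section 4 discusses what remains open.

### 1.2 Related Work

The scalar dynamics used below go back to [17]. They were studied at larger depth in [11] and solved for every depth in [7]. The stability of the plateaus under a fixed perturbation of the fully observed matrix is treated in [19]. Deep factorizations with commuting measurements are analyzed in [2].

For non-commuting measurements, recovery under the RIP is known for two layers [13, 18]; see the survey [8]. The closest result to ours is [12], which proves incremental learning for two layers when $\delta$ is small in terms of the gaps between the eigenvalues of the ground truth. The greedy description of the limit $\alpha\to0$ in [14] rests on nondegeneracy assumptions.

Coordinates can be deactivated in diagonal networks [4, 15], and a notion of effective rank is driven to its infimum in a completion problem in [16]. Theorem 1.3 shows that a collapse is possible arbitrarily close to an isometry.

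Several of our tools have classical counterparts. The Lyapunov functions are matrix Bregman divergences [9]. Their monotonicity is related to that of Brockett's double bracket flow [5]. The principle that a perturbed Lyapunov function can only deteriorate near its critical values is standard for pseudo-trajectories [3].

### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_i$ for the ordered singular values. We put $G=\nabla\mathcal L(W)$ and $\mathcal E=\mathcal A^*\mathcal A-\mathrm{Id}$. For a function $\phi$, let
$$\phi^{[1]}(w,w')=\frac{\phi(w)-\phi(w')}{w-w'},\qquad \phi^{[1]}(w,w)=\phi'(w).$$
In an eigenbasis of a symmetric $W$, the derivative of $\phi(W)$ has entries $\phi^{[1]}(w_i,w_j)\dot W_{ij}$. Constants $c,C$ depend only on $N$ unless stated otherwise.

## 2 The Dynamics of Gradient Flow

### 2.1 The Product Matrix

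In (S), the product is symmetric because (1) and the initialization are invariant under $W_j\mapsto W_{N+1-j}^\top$. In (G), whenever eigenvectors or projections are involved, we replace each matrix $X$ by its symmetric dilation $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ and keep the same symbol. We denote the eigenvalues of the resulting symmetric matrix $W$ by $w_1\ge w_2\ge\cdots$.

The differences $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ are conserved [1, 10]. Write them as $(a_{j+1}-a_j)I$ with $\min_ja_j=0$, so that $0\le a_j\le\alpha^2$. Put $p(z)=\prod_j(z+a_j)$, define $z(w)\ge0$ by $p(z(w))=w^2$, and set
$$K(w,w')=p^{[1]}(z(w),z(w')),\qquad K(w)=K(w,w),\qquad w_0=\|W(0)\|.$$
We assume $K(w_0)>0$, since otherwise the product is constant.

**Lemma 2.1.** *In an orthonormal eigenbasis of $W(t)$,*
$$\dot W_{ij}=-K(w_i,w_j)\,G_{ij}.\tag{5}$$
*Moreover, $\|\dot W\|\le K(\|W\|)\|G\|$. The function $K$ is nondecreasing in $|w|$ and $|w'|$, and*
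$$|w|^{2-2/N}\le K(w,0)\le K(w)\le C(|w|+\alpha^N)^{2-2/N}.\tag{6}$$
*In (S) and (P), the last inequality is sharp up to a constant for $w\ge w_0$.*

*Proof.* Let $Z_0=W_1^\top W_1-a_1I$ and $Z_j=W_jW_j^\top-a_jI$. These matrices have the same spectrum, so they are positive semidefinite. They satisfy $Z_jW_j=W_jZ_{j-1}$. By induction, $WW^\top=p(Z_N)$, $W^\top W=p(Z_0)$, and
$$\dot W=-\sum_{j=1}^N\ \prod_{l>j}(Z_N+a_lI)\;G\;\prod_{l<j}(Z_0+a_lI).$$
The corresponding scalar sum telescopes to $p^{[1]}$. This gives (5) and the bound on $\dot W$.

The polynomial $p$ has nonnegative coefficients, $p(0)=0$, and $z(w)\le|w|^{2/N}$. This gives monotonicity and (6). The last claim follows from $p(z)=z^N$ in (S) and $p(z)=z(z+\alpha^2)^{N-1}$ in (P). ∎

The trajectory is analytic. Hence, for almost every $t$, there is an orthonormal eigenbasis $(u_i)$ with $\dot w_i=-K(w_i)u_i^\top Gu_i$. In (S), this keeps $W$ positive definite. In all settings, therefore, $w_i=\sigma_i(W)$ for $i\le n$.

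### 2.2 The Scalar Dynamics

Define
$$\theta(w)=\int_{w_0}^w\frac{dv}{K(v)},\qquad T=\theta(1),\tag{7}$$
and let $y_t(\mu)$ solve $\dot y=K(y)(\mu-y)$ with $y_0=w_0$. In (S), this is the solution computed in [7] for an eigenvalue $\mu$ of a fully observed ground truth.

**Lemma 2.2.** *Let $\gamma\in(0,\frac18]$, $\tau\ge2$ and $\bar w=\alpha^N+\theta^{-1}((1-\gamma)T)$. If $\alpha$ is $c(N,\gamma,\tau)$-small, then:*

1. *$T\ge10$ and $n\bar w\le\gamma/\tau$.*
2. *If $\mu\ge0$ and $\mu t\le(1-\gamma)T$, then $y_t(\mu)\le\bar w$.*
3. *If $\mu\in[\frac1{4\tau},2]$ and $\mu t\ge(1+\gamma)T$, then $(1-\gamma)\mu\le y_t(\mu)\le\mu$.*

*Proof.* By (6), for $N\ge3$ we have $T\ge c\alpha^{2-N}$ and $T-\theta(w)\le3w^{2/N-1}$ for $w\le 1$. For $N=2$ we have $T\ge c\ln(1/\alpha)$ and $T-\theta(w)\le\ln(1/w)$. Consequently,
$$\bar w\le C\gamma^{-3}\alpha^N\quad(N\ge3),\qquad \bar w\le2\alpha^{c\gamma}\quad(N=2).\tag{8}$$
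This proves the first claim. The second follows from $\frac d{dt}\theta(y)=\mu-y\le\mu$.

For the third, $y$ reaches $\gamma\mu/4$ by time $(1+\gamma/2)T/\mu$. By (6), it then reaches $(1-\gamma)\mu$ within a time that depends only on $\gamma$ and $\tau$. This is at most $\gamma T/(2\mu)$ when $\alpha$ is small. ∎

### 2.3 A Priori Bounds

Let $R\ge\|\widehat W\|_*$ and $k=\lceil C_0\tau^2R\rceil$, where $C_0$ is a large constant. Put
$$\|X\|_\sharp=\|X\|_F+\|X\|_*/\sqrt k .$$

**Lemma 2.3.** *Let $\alpha$ be as in Lemma 2.2, and let $\mathcal A$ have the RIP of order $3k$ with $\delta\le c/\sqrt R$. For every $X$ (symmetric in (S)) and every orthogonal projection $P$ of rank at most $k$,*
$$\|P\mathcal E(X)\|_F\le2\delta\|X\|_\sharp.\tag{9}$$
*For $0<t\le\tau T$, the following hold.*

1. *Fewer than $k$ singular values satisfy $\theta(w_i)\ge t/(8\tau)$. In particular, fewer than $k$ exceed $\bar w$.*
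2. *$\mathcal L(W)\le CR$, $\|W\|_\sharp\le C\sqrt R$, and $\|\mathcal E(W-\widehat W)\|\le\eta:=C\delta\sqrt R\le1$.*
3. *$w_1\le y_t(1+\eta)\le1+\eta$.*

*Proof.* Split the singular value decomposition of $X$ into consecutive pieces of rank $k$. Their Frobenius norms sum to at most $\|X\|_\sharp$, so $\|\mathcal A(X)\|_2\le2\|X\|_\sharp$. By polarization, $|\langle\mathcal E(X),Z\rangle|\le\delta\|X\|_\sharp\|Z\|_F$ whenever $\operatorname{rank}Z\le2k$. This gives (9).

We have $\|\widehat W\|_\sharp\le2\sqrt R$ and $\|W(0)\|_\sharp\le2$, and the loss decreases. Hence $\|\mathcal A(W-\widehat W)\|_2\le C\sqrt R$ for all times. By duality, $\|PG\|_F\le C\sqrt R$. Therefore,
$$\frac d{dt}\sum_{i\le \min(k,n)}\max\{\theta(w_i),0\}\le\sum_{i\le \min(k,n)}|u_i^\top Gu_i|\le C\sqrt{kR}.$$
For large $C_0$, this proves the first claim.

Thus $W=W'+W''$ with $\operatorname{rank}W'<k$ and $\|W''\|_*\le1$. The RIP gives $\|W'\|_F\le2\|\mathcal A(W')\|_2\le C\sqrt R$. Together with (9), this proves the second claim. The third follows from $\dot w_1\le K(w_1)(1+\eta-w_1)$. ∎

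### 2.4 Variation of Constants

A direct comparison of $W(t)$ with the fully observed solution fails, because $y_t$ is almost a step function. We apply $y_t^{-1}$ to $W(t)$ instead. The result is the ground truth that would have produced $W(t)$ under full observation. We show that its leading part hardly moves.

**Proposition 2.4.** *Consider (S) or (P) under the assumptions of Lemma 2.3. Let $t_*\le\tau T$ and $\zeta>0$ satisfy*
$$C_1\delta\Big(R+\int_0^{t_*}\|W(s)-W(0)\|_\sharp^2\,ds\Big)^{1/2}\le\zeta\le\frac1{50\tau},\tag{10}$$
*where $C_1=C_1(N)$ is sufficiently large. On $[0,t_*]$, if $\lambda_i<\frac2{5\tau}$, then $w_i\le\bar w$. Otherwise,*
$$w_i(t)\le y_t(\lambda_i+2\zeta)\qquad\text{and}\qquad \dot w_i\ge K(w_i)(\lambda_i-5\zeta-w_i)\quad\text{a.e.}\tag{11}$$

*Proof.* Write $G=W-Y+E$, where
$$Y=\widehat W-\mathcal E(W(0)-\widehat W),\qquad E=\mathcal E(W-W(0)).$$
Then $\|Y-\widehat W\|\le\zeta$ and $\|E\|\le\zeta$.

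*Step 1: The inverse of the scalar solution.* For $\mu>w_0$, the function $\chi=\partial_\mu\theta(y_t(\mu))$ solves $\dot\chi=1-K(y)\chi$ with $\chi(0)=0$. Since $y$ increases in time, $\chi\ge t/(1+tK(y_t))$. Thus $y_t$ is increasing in $\mu$, and
$$0<(y_t^{-1})'(w)\le1+\frac1{tK(w)}.\tag{12}$$

Choose $\mu_0\in[\frac1{4\tau},\frac1{3\tau}]$ such that $y_t(\mu_0)$ is an eigenvalue of $W(t)$ only for a null set of times. By Fubini's theorem, almost every $\mu_0$ qualifies. Define
$$\phi_t(w)=\begin{cases}y_t^{-1}(w)-\mu_0,&w\ge y_t(\mu_0),\\0,&\text{otherwise,}\end{cases}\qquad \Phi=\phi_t(W).$$
Lemma 2.2 gives $y_t(\mu_0)\le\bar w\le\mu_0/2$, so $\theta(y_t(\mu_0))\ge t/(8\tau)$. By Lemma 2.3, $\operatorname{rank}\Phi<k$ and $\|\Phi\|\le2$.

*Step 2: A Lyapunov function.* Differentiating the definition of $\phi_t$ gives
$$\partial_t\phi_t(w)=-\phi_t'(w)K(w)\big(\mu_0+\phi_t(w)-w\big).$$
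Put $Z=Y-\mu_0I-\Phi$. By (5), in an eigenbasis of $W$,
$$\dot\Phi_{ij}=M_{ij}(Z-E)_{ij},\qquad M_{ij}=\phi_t^{[1]}(w_i,w_j)K(w_i,w_j)\ge0.$$
Let $Y_+$ and $Y_-$ be the positive and negative parts of $Y-\mu_0I$, and define
$$\Delta=\tfrac12\|\Phi-Y_+\|_F^2+\langle\Phi,Y_-\rangle.$$
Both terms are nonnegative, and $\Delta$ is locally Lipschitz for $t>0$. Almost everywhere,
$$\dot\Delta=-\sum_{i,j}M_{ij}Z_{ij}(Z_{ij}-E_{ij})\le\frac14\sum_{i,j}M_{ij}E_{ij}^2.\tag{13}$$
As $t\downarrow0$, we have
$$W(t)=w_0I+tK(w_0)(Y-w_0I)+O(t^2),\qquad y_t(\mu)=w_0+tK(w_0)(\mu-w_0)+O(t^2).$$
Hence $\Phi\to Y_+$ and $\Delta\to0$.

*Step 3: The weights.* We claim that $M_{ij}\le C(1+1/t)$. Let $v=\max\{|w_i|,|w_j|\}+\alpha^N$. If $|w_i-w_j|\ge v/4$, use $K(w_i,w_j)\le Cv$ and $\|\Phi\|\le2$. Otherwise, $|w|+\alpha^N\ge3v/4$ for all $w$ between $w_i$ and $w_j$. By Lemma 2.1, $K(w)\ge cK(w_i,w_j)$ at those such $w$ where $\phi_t'(w)\ne0$. Now (12) proves the claim.

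Let $P$ project onto the range of $\Phi$. The weight $M_{ij}$ vanishes unless $u_i$ or $u_j$ lies in this range. By (13) and (9),
$$\dot\Delta\le C(1+1/t)\|PE\|_F^2\le C\delta^2(1+1/t)\|W-W(0)\|_\sharp^2.$$
For $t\le1$, we have $w_1\le y_t(2)\le\bar w$. Hence $\|\dot W\|\le C\bar w$ and $\|W-W(0)\|_\sharp\le Ct$. Integrating and using (10), we obtain $\Delta\le\zeta^2/2$ on $(0,t_*]$.

*Step 4: Conclusion.* Weyl's inequality gives
$$|\phi_t(w_i)-(\lambda_i-\mu_0)_+|\le2\zeta.$$
Thus $w_i\le y_t(\max\{\lambda_i,\mu_0\}+2\zeta)$. With Lemma 2.2, this proves both upper bounds.

If $\lambda_i\ge\frac2{5\tau}$, then $\phi_t(w_i)\ge\zeta$. The bound on $\Delta$ gives $u_i^\top Y_+u_i\ge\phi_t(w_i)-\zeta$ and $u_i^\top Y_-u_i\le\zeta/2$. Hence $u_i^\top(Y-E)u_i\ge\lambda_i-5\zeta$, which completes (11). ∎

## 3 Evolution of the Effective Rank

### 3.1 Monotonicity and Explicit Dynamics

**Proof of Theorem 1.1.** Take $\gamma=\varepsilon/20$ and $\zeta=\gamma/(50\tau)$. By Lemma 2.3, the left side of (10) is at most $C\delta\sqrt{R\tau T}$. For small $c$, Proposition 2.4 therefore applies with $t_*=\tau T$.

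If $\lambda_i\ge\frac2{5\tau}$, comparison in (11) gives
$$y_t((1-\gamma)\lambda_i)\le w_i(t)\le y_t((1+\gamma)\lambda_i)\le(1+\gamma)\lambda_i,$$
and, for $s\le t$,
$$w_i(t)\ge\min\{w_i(s),(1-\gamma)\lambda_i\}\ge(1-2\gamma)w_i(s).\tag{14}$$
The remaining singular values sum to at most $n\bar w\le\gamma$.

By Lemma 2.2, $w_i(t)\ge(1-2\gamma)\lambda_i$ when $\lambda_it\ge(1+\varepsilon)T$, and $w_i(t)\le\bar w$ when $\lambda_it\le(1-\varepsilon)T$. In particular, $\|W(t)\|\in[1-2\gamma,1+\gamma]$ for $t\ge(1+\varepsilon)T$. Summing over $i$ proves (3). Summing (14) gives $\|W(t)\|_*\ge(1-4\gamma)\|W(s)\|_*$, which proves (2). ∎

### 3.2 Vanishing Initialization

We now write $G=W-\widehat W+E$ with $E=\mathcal E(W-\widehat W)$. Our starting point is a family of functionals that are exactly monotone when $E=0$, for every ground truth.

**Lemma 3.1.** *Let $\phi$ be smooth and nondecreasing, let $\psi'(w)=w\phi'(w)$, and put $\Psi=\operatorname{tr}\big(\widehat W\phi(W)-\psi(W)\big)$. Then*
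$$\dot\Psi\ge-\frac14\sum_{i,j}\phi^{[1]}(w_i,w_j)K(w_i,w_j)E_{ij}^2.$$

*Proof.* With $Z=\widehat W-W$, equation (5) gives $\dot\Psi=\sum_{i,j}\phi^{[1]}(w_i,w_j)K(w_i,w_j)Z_{ij}(Z_{ij}-E_{ij})$. Complete the square. ∎

This bound is useful during the transitions, whose total duration is bounded. On a plateau of unbounded duration, the errors could accumulate. We exclude this by a separate argument.

Assume without loss of generality that $\varepsilon\le\frac14$. Fix $\tau=1/\varepsilon$, $\gamma=\varepsilon/20$ and $\ell=\varepsilon/(20Rk)$. In this subsection, $\lesssim$ and $O(\cdot)$ hide factors $(R/\varepsilon)^{C(N)}$, and matrix errors are measured in the Frobenius norm. Let
$$\rho=(\varepsilon/R)^{C_2},\qquad g=\rho^4,$$
where $C_2(N)$ is large compared with all hidden exponents. We choose $C$ and $\alpha_0$ in Theorem 1.2 so that Lemma 2.3 applies, $\|E\|\le\eta\le\rho^5$ and $\bar w<\ell/2$.

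Call $\mu>0$ *admissible* if its distance from $\{0\}\cup\operatorname{spec}\widehat W$ is at least $\ell$. For such $\mu$, let $\phi$ increase from $0$ to $1$ on $[\mu-\frac\ell2,\mu+\frac\ell2]$ and be constant elsewhere, with $\phi'\le C/\ell$ symmetric about $\mu$. Take $\psi(0)=0$, and denote the resulting functional by $\Psi_\mu$. Put
$$H_\mu=\sum_i(w_i-\mu)_+ .$$

**Lemma 3.2.** *Let $\mu$ be admissible. Suppose that $\|W(W-\widehat W)\|\le\rho$ on an interval $J\subset[0,\tau T]$. Then $|\Psi_\mu-H_\mu|\lesssim\rho$ on $J$, and*
$$\Psi_\mu(t)\ge\Psi_\mu(s)-O(g)\qquad\text{for all } s\le t\text{ in }J.$$

*Proof. Step 1: Reduction to a projection.* Every eigenpair of $W$ satisfies
$$|w_i|\,\|(\widehat W-w_iI)u_i\|_2\le\rho.\tag{15}$$
Thus no eigenvalue lies within $\ell/2$ of $\mu$, and $P=\phi(W)$ is a projection of constant rank. Since $\|P(W-\widehat W)\|\le\rho/\ell$, the matrix $\widehat W$ is positive definite on the range of $P$. Therefore $\operatorname{rank}P\le R$, and
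$$\Psi_\mu=\operatorname{tr}\big(P(\widehat W-\mu I)\big)=H_\mu+O(\rho).$$

Write $X^\circ=(I-P)XP$. Below, $i$ ranges over the eigenvectors in the range of $P$, and $j$ over the others. Let $\mathcal C$ multiply the $(j,i)$ entry by
$$c_{ij}=\frac{K(w_i,w_j)}{w_i-w_j},\qquad 1\lesssim c_{ij}\lesssim1.$$
For a fixed symmetric matrix $X$, equation (5) gives
$$\tfrac d{dt}\operatorname{tr}(XP)=2\big\langle X^\circ,\mathcal C(\widehat W-E)^\circ\big\rangle.\tag{16}$$

*Step 2: Separating large and small gaps.* Let $b_0<b_1<\cdots$ be the at most $2R+1$ distinct eigenvalues of $\widehat W$. Put $g_l=b_l-b_{l-1}$, and let $\Pi_l$ be the spectral projection of $\widehat W$ onto $[b_l,\infty)$. Then
$$\widehat W=b_0I+F+D,\qquad F=\sum_{g_l\ge g}g_l\Pi_l,\qquad D=\sum_{g_l<g}g_l\Pi_l.$$
Both $F$ and $D$ are nondecreasing functions of $\widehat W$, and $\|D\|\le2Rg$. It suffices to show that $h=\operatorname{tr}(FP)$ decreases by at most $O(g)$.

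Put $x=\|F^\circ\|_F$. The main point is that the small gaps barely work against the large ones:
$$\langle F^\circ,\mathcal CD^\circ\rangle\ge-O(\rho^{2/N}gx).\tag{17}$$
To prove this, note that $D$ commutes with $\widehat W$. Hence
$$W^2DW-WDW^2=W(W-\widehat W)DW-WD(W-\widehat W)W$$
has operator norm $\lesssim\rho g$. Since $w_i\ge\ell$ and $w_i-w_j\ge\ell$, it follows that $\sum_{i,j}w_j^2D_{ji}^2\lesssim\rho^2g^2$. Also $\sum_{i,j}D_{ji}^2\lesssim g^2$, so Hölder's inequality yields
$$\sum_{i,j}|w_j|^{4/N}D_{ji}^2\lesssim\rho^{4/N}g^2.\tag{18}$$

Let $\omega(w)=K(w,0)/w$ on $[\ell,2]$, extended continuously by constants. This function is positive and has Lipschitz constant $\lesssim1$. Since $z(w_j)\le|w_j|^{2/N}$, we have $|c_{ij}-\omega(w_i)|\lesssim|w_j|^{2/N}$. By (18),
$$\mathcal CD^\circ=D^\circ\omega(W)+O(\rho^{2/N}g).$$
Put $\Omega=\omega(\widehat W)$. By (15), $P\omega(W)=P\Omega+O(\rho)$, and consequently $[\Omega,P]=O(\rho)$. Since $[\Omega,D]=0$, we obtain
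$$\mathcal CD^\circ=\tfrac12(D^\circ\Omega+\Omega D^\circ)+O(\rho^{2/N}g).$$
Finally, in an eigenbasis of $\widehat W$,
$$\langle F^\circ,D^\circ\Omega+\Omega D^\circ\rangle=\langle[F,P],[D,P]\Omega\rangle=\sum_{a,b}(F_{aa}-F_{bb})(D_{aa}-D_{bb})\,\Omega_{bb}P_{ab}^2\ge0.$$
This proves (17). By (16) and $\|E\|\le\rho g$, there are numbers $\Lambda\lesssim1$ and $\kappa\lesssim\rho^{2/N}$ such that
$$\dot h\ge x(x-\kappa g)/\Lambda.\tag{19}$$

*Step 3: Occupation numbers.* For $g_l\ge g$, let $\nu_l=\operatorname{tr}(\Pi_lP)$, so that $h=\sum g_l\nu_l$. If $\xi$ ranges over the eigenvalues of $\Pi_lP\Pi_l$, then
$$\operatorname{dist}(\nu_l,\mathbb Z)\le2\sum\xi(1-\xi)=2\|\Pi_lP(I-\Pi_l)\|_F^2\le2x^2/g_l^2.\tag{20}$$
The last inequality uses $2x^2=\|[F,P]\|_F^2$.

Call a time *quiet* if $x\le2\kappa g$. At all other times, $\dot h\ge x^2/(2\Lambda)$. At a quiet time, let $n_l$ be the integer nearest to $\nu_l$, and put $V=\sum g_ln_l$. By (20),
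$$|h-V|\le16R\kappa^2g.\tag{21}$$

By uniform continuity, the vector $(n_l)$ changes only across finitely many intervals that contain no quiet time. During such an interval, some $\nu_l$ crosses a segment of length $\frac12$ whose distance from $\mathbb Z$ is at least $\frac14$. There, (20) gives $x\ge g/3$, and (16) gives $|\dot\nu_l|\lesssim x+g\lesssim x$. Thus $\dot h\gtrsim g|\dot\nu_l|$, and $h$ gains $\gtrsim g$ over the interval.

For large $C_2$, this gain exceeds twice the error in (21). Hence $V$ is nondecreasing on the quiet times. Since $h$ increases at all other times, $h(t)\ge h(s)-32R\kappa^2g$ for $s\le t$ in $J$. ∎

**Proof of Theorem 1.2.** *The deleted set.* By (5), (6) and $\|W\|\le2$,
$$\int_0^{\tau T}\|WG\|_F^2\,dt\le C\mathcal L(W(0))\le CR.$$
The function $\|W(W-\widehat W)\|$ is $C$-Lipschitz in time. Divide $[0,\tau T]$ into equal cells of length comparable to $\rho$, on each of which this function varies by at most $\rho/2$. Delete every cell on which it exceeds $\rho$ somewhere.

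Throughout a deleted cell, $\|WG\|\ge\rho/4$. Hence there are $O(\rho^{-3})$ deleted cells, of total length $L=O(\rho^{-2})$. This is at most $B$ when $C$ is large.

*Proof of (4).* Let $\mu$ be admissible, and let $s\le t$ be remaining times. Fewer than $k$ eigenvalues exceed $\ell/2$, so Lemma 3.1 gives $\dot\Psi_\mu\ge-O(\eta^2)$. Use this on the deleted cells, and Lemma 3.2 on the intervals between them. We obtain
$$H_\mu(t)\ge H_\mu(s)-O(\rho+\rho^{-3}g+\rho^{-2}\eta^2)\ge H_\mu(s)-\varepsilon/2.$$

For arbitrary $\mu\ge0$, there is an admissible $\mu'\in[\mu,\mu+5R\ell]$, and
$$0\le H_\mu-H_{\mu'}\le5R\ell k+n\bar w\le\varepsilon/2.\tag{22}$$
Thus $H_\mu(t)\ge H_\mu(s)-\varepsilon$ for all $\mu\ge0$. Since $\sum_{i\le j}w_i=\min_{\mu\ge0}(j\mu+H_\mu)$, this proves (4).

*The initial phase.* Consider (S) or (P). Let $t_1$ be the first time at which $w_1=1-\varepsilon$. We claim that (10) holds with $\zeta=\varepsilon/100$ and $t_*=\min\{t_1+L+1,2T\}$.

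As long as (10) holds, Proposition 2.4 gives $\dot w_1\ge K(w_1)(1-\gamma-w_1)$. Before $t_1$, this is at least $\varepsilon w_1^2/2$. Hence
$$\int w_1^2\,dt\le2/\varepsilon+4(L+1).$$
Moreover, $\|W-W(0)\|_\sharp\le2kw_1+4n\bar w$, and $(n\bar w)^2T\le1$ for small $\alpha$ by (8). The left side of (10) is therefore $O(\delta/\rho)<\zeta$. The claim follows by continuity.

By Lemma 2.2, $t_1\le(1+\varepsilon/2)T$, so $t_1+L+1\le(1+\varepsilon)T$ for small $\alpha$. On $[t_1,t_1+L+1]$ we have $w_1\ge1-\varepsilon$, and this interval contains a remaining time. By (4) with $j=1$, every later remaining time satisfies
$$1-2\varepsilon\le\|W\|\le1+\eta .$$
At these times, (22) and $\operatorname{rank}P\le R$ give $\|W\|_*\le3R$. Now (4) with $j=n$ yields $r(W(t))\ge r(W(s))-CR\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(CR)$ completes the proof. ∎

### 3.3 Collapse above the Threshold

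We couple many moderate eigenvalues weakly to one spurious direction. Their effects cancel at the origin and at the ground truth, but add up on an intermediate plateau.

**Proof of Theorem 1.3.** Put
$$\widehat W=\operatorname{diag}(1,\tfrac12I_q,\tfrac14I_q,\tfrac18I_q,0,\dots,0),$$
$$U=\frac{\operatorname{diag}(0,0_q,I_q,-2I_q,0,\dots,0)}{\sqrt{5q}},\qquad V=e_ne_n^\top.$$
The matrices $U,V$ are orthonormal and orthogonal to $\widehat W$. Choose $\mathcal A$ such that, on symmetric matrices,
$$\mathcal A^*\mathcal A(X)=X-\delta\langle U,X\rangle V-\delta\langle V,X\rangle U.$$
This operator has eigenvalues $1$ and $1\pm\delta$, which gives the RIP.

The flow stays diagonal and positive definite. Let $x_1,\dots,x_4$ be its entries on the four nonzero blocks of $\widehat W$, and let $x_*=W_{nn}$. All other diagonal entries decrease. We have $x_1=y_t(1)$ and $x_2=y_t(\frac12)$. With $S=\delta\sqrt{q/5}\ge20$,
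$$\tfrac d{dt}\theta(x_3)=\tfrac14-x_3+\tfrac{\delta^2}{5S}x_*,\qquad \tfrac d{dt}\theta(x_4)=\tfrac18-x_4-\tfrac{2\delta^2}{5S}x_*,$$
$$\tfrac d{dt}\theta(x_*)=S(x_3-2x_4)-x_*.$$
Apply Lemma 2.2 with $\gamma=\frac1{50}$ and $\tau=7$.

The region $\{x_3\le0.27,\ x_*\le0.27S\}$ is invariant, and in it $\frac d{dt}\theta(x_3)\le0.27$. Thus $x_3\le\bar w$ and $x_*\le S\bar w\le n\bar w$ on $[0,3T]$. Similarly, $x_4\le\bar w$ on $[0,7T]$.

At time $\frac32T$, we have $x_1\ge0.98$ and $x_2\le\bar w$. At time $3T$, we have $x_2\ge0.49$ and $\|W\|\le1$. This proves the first two inequalities.

Whenever $\theta(x_*)\le0$ and $t\le7T$, its derivative is at least $-3n\bar w\ge-\frac15$. Hence $\theta(x_*(5T))\ge-T$. On $[5T,7T]$, we have $x_3\ge y_t(\frac14)\ge0.245$. There, $\frac d{dt}\theta(x_*)\ge S/10$ whenever $x_*\le S/10$. Since
$$\theta(S/10)\le T+\ln(S/10)\le-T+2T\cdot S/10,$$
we conclude that $x_*(7T)\ge S/10$. Therefore,
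$$r(W(7T))\le1+\frac{1+0.77q+n\bar w}{S/10}\le\frac{10q}S\le\frac{23\sqrt q}\delta.\qquad∎$$

## 4 Discussion

The monotonicity conjectured in [7] holds, up to small errors, for underdetermined and non-commuting measurements at every depth. It is nevertheless not a consequence of good conditioning alone. The measurement error must be small in relation to the rank, because many weak interactions can combine into one large spurious singular value.

Several questions remain open. First, for $N\ge3$ we do not know the optimal exponent in Theorem 1.2, and for $N=2$ we do not know whether the logarithmic factor in Theorem 1.1 is needed. Second, Theorem 1.3 concerns the worst case under the RIP. Gaussian measurements of a fixed ground truth may behave better.

Finally, the positive results concern gradient flow up to a prescribed multiple of $T$, which is the regime relevant to early stopping. They do not cover the limit $t\to\infty$, fixed step sizes, or independent Gaussian factors. In the last two cases, (5) holds only approximately, and Lemma 2.3 would need a different proof.

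## References

[1] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[2] S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.

[3] M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.

[4] R. Berthier. Incremental learning in diagonal linear networks. J. Mach. Learn. Res. 24, 2023.

[5] R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. Linear Algebra Appl. 146, 1991.

[6] E. J. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inform. Theory 57, 2011.

[7] H.-H. Chou, C. Gieshoff, J. Maly, H. Rauhut. Gradient descent for deep matrix factorization: Dynamics and implicit bias towards low rank. Appl. Comput. Harmon. Anal. 68, 2024. arXiv:2011.13772.

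[8] H.-H. Chou, J. Maly, H. Rauhut. Compressive sensing – Introduction and relations to deep learning. arXiv:2608.24211, 2026.

[9] I. S. Dhillon, J. A. Tropp. Matrix nearness problems with Bregman divergences. SIAM J. Matrix Anal. Appl. 29, 2007.

[10] S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[11] D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: How incremental learning drives generalization. ICLR, 2020.

[12] J. Jin, Z. Li, K. Lyu, S. S. Du, J. D. Lee. Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. ICML, 2023.

[13] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.

[14] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR, 2021.

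[15] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.

[16] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.

[17] A. M. Saxe, J. L. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

[18] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

[19] J. Wang, H.-H. Chou. Stability of low-rank implicit regularization in perturbed deep matrix factorization. arXiv:2605.28613, 2026.
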